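# Kernel Weighting without Smoothing Bias for Population Inference from Epidemiologic Cohorts

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Kernel weighting (KW) shares the weight of each reference survey unit among cohort members with similar propensity scores (PS). The sharing causes a smoothing bias even when the PS model is correct. We ask whether the matching scores can be chosen so that this bias is exactly zero at a fixed bandwidth. For a continuous score, no monotone transformation applied to both samples achieves this. Perturbing only the survey scores does: for a normal kernel with bandwidth $h$, add $N(-h^2,h^2)$ noise to their logits. We prove that this is the only perturbation that works for every score distribution. The resulting KW.P weights are positive, and they run from nearest-neighbor matching to inverse PS weighting (IPSW) as $h$ increases. With an estimated score, the KW.P estimator is root-$n$ normal for every bandwidth of larger order than $n^{-1/2}$, including fixed bandwidths. No smoothness of the outcome regression or covariate distribution is needed. Under PS misspecification, its worst-case asymptotic bias never exceeds that of IPSW. In an example, a fixed bandwidth halves the asymptotic variance of both matching and IPSW.

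Keywords: Nonprobability cohorts, kernel matching, bandwidth, smoothing bias, Taylor series linearization variance.

# 1 INTRODUCTION

Volunteer cohorts can be reweighted toward a target population with the help of a probability survey. IPSW inverts the estimated participation rates. Matching methods instead pass the survey weights to cohort members with similar scores, either to the nearest one (Rivers, 2007) or through a kernel (Wang et al., 2020a). Wang et al. (2020b) placed both approaches under one PS model and recommended KW on the logit of a PS fitted with scaled survey weights (KW.S). In their simulations KW.S was less variable than the corresponding IPSW estimator, but it retained a bias under the correct model that IPSW did not.

Kernel smoothing produces a bias of order $h^2$. The usual remedies are to take $nh^4\to0$, which excludes the rule of thumb of Silverman (1986), or to use local polynomial or higher-order smoothers, which can give negative weights (Heckman, Ichimura, and Todd, 1998; Newey, Hsieh, and Robins, 2004; Frölich, 2005). Recent results for matching on an estimated score also let the matched neighborhoods shrink (Liu and Qin, 2022; Kormos, van der Pas, and van der Vaart, 2023; He and Han, 2023). Li (2024) studied the choice of score, but with regard to exchangeability, which is a separate source of bias.

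Wang et al. (2020b) preferred the logit to the PS itself because it reduces matching bias. In this paper, we ask how far such a choice can go: *is there a choice of matching scores for which the KW formula has no smoothing bias, for any outcome, at a fixed bandwidth?* We show that a common transformation cannot succeed (Theorem 1). We then characterize all perturbations of the survey scores that do (Theorem 2). Finally, we bound the bias under misspecification (Theorem 3) and obtain inference with no upper restriction on the bandwidth (Theorem 4).

Some of the ingredients are borrowed. Adding noise to a point and then weighting its neighbors with the same kernel is one sweep of data augmentation (Tanner and Wong, 1987). It is also the device behind the randomly localized conformal prediction of Hore and Barber (2025). The sufficiency half of Theorem 2 combines this idea with an exponential tilt. Our weights can also be read as a multiplicative correction of a parametric start, as in Hjort and Glad (1995). To our knowledge, the impossibility and uniqueness results, the estimator, and its inference at all bandwidths are new.

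# 2 BASIC SETTING

We follow Wang et al. (2020b), but represent the population by a distribution $P$ of covariates $x\in\mathbb R^k$ and an outcome $y$. The target is $\mu=E(y)$. The cohort $s_c$ contains $n_c$ observations of $(x,y)$ from a distribution $P_c$. The survey $s_s$ contains $n_s$ observations of $x$ with weights $d>0$, normalized so that $E_s\{d\,f(x)\}=E\{f(x)\}$ for all $f$. The normalizing constant cancels from all estimators. We assume throughout:

**A1**. Cohort participation is independent of $y$ given $x$.

**A2**. Every participation rate is positive.

The ideal weight $r=dP/dP_c$ is then a function of $x$. The PS model of Wang et al. (2020b) makes the participation rate log-linear in $x$, which is equivalent to:

**A3**. $r=e^{-q}/E_c(e^{-q})$, where $q=\beta^Tx$.

The score $q$ is the logit of their PS, apart from an intercept that plays no role below. Let $\hat q=\hat\beta^Tx$, and let $\varphi_h$ be the $N(0,h^2)$ density. The IPSW weights are proportional to $e^{-\hat q_i}$, and the KW weights are

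$$w_i^{KW}=\sum_{j\in s_s}d_j\,\frac{\varphi_h(\hat q_i-\hat q_j)}{\sum_{l\in s_c}\varphi_h(\hat q_l-\hat q_j)},\qquad i\in s_c. \tag{2.1}$$

Each method estimates $\mu$ by the weighted cohort mean of $y$.

We also write $P$ and $P_c$ for the distributions of $q$, and put $m(t)=E_c(y\mid q=t)$. We call a weighting rule **exact** if its large-sample limit, with $h$ and $\beta$ held fixed, equals $\int m\,dP$ for every bounded $m$. Under A3 this integral is $\mu$, so an exact rule has no smoothing bias.

# 3 SMOOTHING BIAS UNDER A COMMON MATCHING SCORE

Suppose (2.1) is applied to $T(q)$ in both samples. Define

$$k_T(u,t)=\varphi_h\{T(u)-T(t)\},\qquad D(t)=\int k_T(u,t)P_c(du).$$

The limit of the KW estimator is $\mu_T=\iint m(u)k_T(u,t)D(t)^{-1}P_c(du)P(dt)$.

**Theorem 1.** *Assume A3 and let $\rho=r/D$.*

*(a) For bounded $m$,*

$$\mu_T-\mu=-\tfrac12\iint k_T(u,t)\{m(u)-m(t)\}\{\rho(u)-\rho(t)\}P_c(du)P_c(dt). \tag{3.1}$$

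*Hence KW is exact if and only if $D$ is proportional to $r$ almost surely.*

*(b) If the distribution of $q$ has no atoms, KW is not exact for any monotone $T$ and any $h>0$ (proof in Appendix A.2).*

Part (a) is a form of the familiar description of the stationary law of a kernel random walk (Coifman and Lafon, 2006). It requires the members with the largest weights to have the most neighbors. Part (b) holds because those members lie at one end of the score range, where neighbors are scarce.

*Simple Example*

Let $q\sim N(q_0,\sigma^2)$ in the population, so that $q\sim N(q_0+\sigma^2,\sigma^2)$ in the cohort, and let $m$ be linear. A survey unit with score $t$ is matched to cohort members whose mean score is

$$\frac{\sigma^2t+h^2(q_0+\sigma^2)}{\sigma^2+h^2}.$$

KW on the logit scale therefore leaves the fraction $h^2/(\sigma^2+h^2)$ of the naïve bias. For $h=0.9\,\sigma n_c^{-1/5}$ and $n_c=2400$, this fraction is 3.5%.

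At that sample size, Wang et al. (2020b) report a naïve relative bias of 20.97% and KW.S biases of 0.63% and 0.65% under the true model. The formula gives 0.73%. The comparison is only indicative, since their score is not exactly normal and we have assumed a bandwidth.

# 4 KERNEL WEIGHTING WITH PERTURBED SURVEY SCORES

### 4.1 The Only Exact Perturbation

We now leave the cohort scores unchanged and replace a survey score $t$ by a draw $v$ from a distribution $J(dv\mid t)$. The limit of the KW estimator becomes

$$\mu_J=\iint\frac{\int\varphi_h(u-v)m(u)P_c(du)}{\int\varphi_h(u-v)P_c(du)}\,J(dv\mid t)\,P(dt). \tag{4.1}$$

To cover other links and score scales, let $r$ be any positive measurable function on an open interval $I$. We call $J$ **universally exact** for $r$ if it is exact for every $P_c$ on $I$ with $\int r\,dP_c<\infty$, where $P$ is proportional to $rP_c$.

**Theorem 2.** *Fix $h>0$.*

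*(a) $J$ is universally exact for $r$ if and only if there is a measure $\nu$ on $\mathbb R$ such that*

$$r(t)\,J(dv\mid t)=\varphi_h(t-v)\,\nu(dv)\quad\text{for all }t\in I. \tag{4.2}$$

*Thus a universally exact $J$ exists if and only if $r$ is a normal mixture $\varphi_h*\nu$ on $I$, and it is then unique.*

*(b) An additive perturbation $v=t+\xi$, with the law of $\xi$ not depending on $t$, is universally exact if and only if $r(t)\propto e^{-bt}$ for some $b$ and $\xi\sim N(-bh^2,h^2)$ (proof in Appendix A.3).*

Under A3, the required noise is $N(-h^2,h^2)$. Part (b) also singles out the logit: up to affine changes, it is the only scale on which a fixed additive noise removes the smoothing bias for all score distributions.

The sufficiency argument has three further consequences.

1. For a logistic participation rate $\pi(t)=1/(1+e^{-t})$, the exact noise is $N(0,h^2)$ with probability $\pi(t)$, and $N(-h^2,h^2)$ otherwise.
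2. For another symmetric kernel $K\ge0$, such as the triangular kernel, noise with density proportional to $K(\xi/h)e^{-\xi}$ is exact under A3, provided this function is integrable.
3. The limit (4.1) depends only on the marginal law of $v$. If $q$ has no atoms, the increasing map that carries the population law of $q$ to that of $q+\xi$ is therefore also exact. A monotone transformation can thus succeed if it is applied to the survey alone.

### 4.2 The KW.P Method as a Link between Matching and Weighting

We average over the noise so that the weights involve no randomization. With $Z\sim N(0,1)$, define

$$w_i^{KW.P}=\sum_{j\in s_s}d_j\,E_Z\left\{\frac{\varphi_h(\hat q_i-\hat q_j+h^2-hZ)}{\sum_{l\in s_c}\varphi_h(\hat q_l-\hat q_j+h^2-hZ)}\right\}. \tag{4.3}$$

These weights are positive, do not involve $y$, and sum to $\sum_j d_j$. They can be computed by one-dimensional quadrature over $Z$ with existing KW software.

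Because $\varphi_h(u+h^2)=\varphi_h(u)e^{-u-h^2/2}$, we can rewrite (4.3) as

$$w_i^{KW.P}=e^{-\hat q_i}\int\varphi_h(v-\hat q_i)\,\frac{\sum_{j\in s_s}d_j\varphi_h(v-\hat q_j)}{\sum_{l\in s_c}e^{-\hat q_l}\varphi_h(v-\hat q_l)}\,dv. \tag{4.4}$$

In this form, KW.P post-stratifies the IPSW weights on a noisy copy of the score.

Dominated convergence gives two limits in any fixed sample. As $h\to0$, the weights tend to nearest-neighbor weights, provided nearest neighbors are unique. As $h\to\infty$, they tend to the normalized IPSW weights. In contrast, the KW estimator tends to the naïve cohort mean as $h\to\infty$.

### 4.3 Bias under a Misspecified Propensity Model

We now drop A3 and let $q=\beta^Tx$ be any working score with $E_c(e^{-q})<\infty$. Let $P^*$ be the cohort distribution reweighted by $e^{-q}$, and let $\phi=dP/dP^*$. Stars denote moments under $P^*$. Put $Q=q+hZ$, with $Z$ independent of $(x,y)$, and define

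$$M_h(q)=E^*\{E^*(y\mid Q)\mid q\},\qquad e_h(f)=E^*\mathrm{Var}^*(f\mid Q).$$

By (4.4), the population value of KW.P is $\mu_h=E\{M_h(q)\}$. That of IPSW is $E^*(y)$.

**Theorem 3.** *Let $\phi$ and $y$ be square integrable under $P^*$.*

*(a) For every $h>0$,*

$$\mu_h-\mu=-E^*\mathrm{Cov}^*(\phi,y\mid Q),\qquad |\mu_h-\mu|\le\{e_h(\phi)\,e_h(y)\}^{1/2}.$$

*The bound is nondecreasing in $h$. Over outcomes with $\mathrm{Var}^*(y)\le1$, the largest absolute bias of KW.P is at most that of IPSW.*

*(b) Suppose the weak exchangeability assumption (WEA), $E(y\mid q)=E_c(y\mid q)$, holds. Then $\mu_h\to\mu$ as $h\to0$. If also $m$ and $E^*(\phi\mid q)$ are Lipschitz in $q$, with constants $L_m$ and $L_\phi$, then $|\mu_h-\mu|\le L_mL_\phi h^2$ (proof in Appendix A.4).*

Part (b) shows that KW.P keeps the robustness of matching to a wrong link function. The constant $L_\phi$ measures the error in the link and is zero under A3.

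### 4.4 Inference at Any Bandwidth

Let $\hat\mu$ be the KW.P estimator computed with $\hat\beta$ and a possibly data-dependent bandwidth $\hat h$. Condition C4 in Appendix A.1 requires only that $\hat h/h\to1$ for a nonrandom sequence $h$ with $\sqrt{n_c}\,h\to\infty$. The sequence may shrink, stay fixed, or diverge.

Let $c_h=\mathrm{Cov}\{x,\,y-M_h(q)\}$. To describe the effect of estimating $\beta$, let $\gamma=\lim n_c/n_s$ and define

$$p=\frac{\gamma}{\gamma+r},\qquad \bar x=\frac{E(px)}{E(p)},\qquad \psi=\left[E\{p(x-\bar x)(x-\bar x)^T\}\right]^{-1}p\,(x-\bar x).$$

**Theorem 4.** *Assume conditions C1–C4.*

*(a) Whether or not A3 holds, $\hat\mu-\mu_h\to0$ in probability.*

*(b) Under A3,*

$$\hat\mu-\mu=\frac1{n_c}\sum_{s_c}r_i\{y_i-M_h(q_i)\}+\frac1{n_s}\sum_{s_s}d_j\{M_h(q_j)-\mu\}-c_h^T(\hat\beta-\beta)+o_p(n_c^{-1/2}).$$

*(c) Suppose further that $\hat\beta$ is the logistic regression slope obtained with survey weights scaled to sum to $n_s$, as for KW.S. Put $\Gamma=M_h+c_h^T\psi$ and*

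$$V_h=n_c^{-1}E_c\{r^2(y-\Gamma)^2\}+n_s^{-1}E_s\{d^2(\Gamma-\mu)^2\}.$$

*If $\liminf n_cV_h>0$, then $(\hat\mu-\mu)/\hat V^{1/2}\to N(0,1)$ and $\hat V/V_h\to1$ in probability, where $\hat V$ is defined below (proof in Appendix A.5).*

The linearization variance estimator is

$$\hat V=n_c^{-2}\sum_{s_c}\hat r_i^2(y_i-\hat\Gamma_i)^2+n_s^{-2}\sum_{s_s}\hat d_j^2(\hat\Gamma_j-\hat\mu)^2.$$

Here $\hat r_i\propto e^{-\hat q_i}$ and $\hat d_j\propto d_j$ have sample mean one. The function $\hat\Gamma$ is obtained from $\Gamma$ by substituting $\hat q$, $\hat r$ and $\hat h$, and by replacing $P=P^*$ with the $\hat r$-weighted cohort.

The conditions allow discrete covariates, discontinuous outcome regressions, and score densities that vanish. As $h\to0$, we have $M_h\to m$ in $L^2$, and $V_h$ approaches a limit $V_0$ of the form known for smoothing on an estimated score (Hahn and Ridder, 2013). As $h\to\infty$, we have $M_h\to\mu$, and $V_h$ approaches the IPSW variance $V_\infty$.

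The bandwidth can therefore be chosen for efficiency. Compute $\hat V$ over a finite list of bandwidth rules that includes a shrinking one and a diverging one, and keep the smallest. If the limits of $n_cV_h$ have a unique minimizer on the list, it is selected with probability tending to one. The resulting interval is valid under A3, and its asymptotic variance is at most $\min(V_0,V_\infty)$.

# 5 EXAMPLE: Efficiency Gain from a Fixed Bandwidth

The best bandwidth need not be at either extreme. Let $x$ be uniform on $\{-1,0,1\}$ in the population, let A3 hold with $\beta\ne0$, and let $y=x^2$.

By symmetry, $M_h$ is an even function of $x$ with mean $\mu$. Hence $c_h=0$ and

$$M_h-\mu=\lambda(h)(y-\mu),$$

where $\lambda$ is continuous, $\lambda(0+)=1$ and $\lambda(\infty)=0$. Theorem 4 gives

$$V_h=\lambda(h)^2V_0+\{1-\lambda(h)\}^2V_\infty,$$

with $V_0=E_s\{d^2(y-\mu)^2\}/n_s$ and $V_\infty=E_c\{r^2(y-\mu)^2\}/n_c$.

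The minimum is $V_0V_\infty/(V_0+V_\infty)$, and it is attained at a finite positive bandwidth. When $V_0=V_\infty$, KW.P has half the variance of both exact matching and IPSW. The gain arises because matching takes the distribution of $x^2$ from the survey, IPSW takes it from the cohort, and KW.P pools the two.

# 6 DISCUSSION

The smoothing bias of KW cannot be removed by a common monotone transformation of a continuous score. It is removed exactly by a perturbation of the survey scores, and only one perturbation does so for all score distributions. Under the PS model of Wang et al. (2020b), matching and IPSW then become the two ends of a single family of consistent estimators.

Theorems 1–3 also apply to kernel matching for the average effect on the treated. There $P$ and $P_c$ are the treated and control distributions, and A3 is the usual logistic PS model with the sign of the score reversed.

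The results have limitations. Inference at a large bandwidth requires A3. Under a wrong link the bandwidth must still shrink, and we do not claim that KW.P then always has less bias than KW. The perturbation does not repair a failure of the WEA. Theorem 4 assumes bounded variables and with-replacement sampling, so stratified cluster designs need further work. Finally, we have not studied finite-sample performance by simulation.

**REFERENCE**

Coifman, R. R., and Lafon, S. (2006). Diffusion maps. *Applied and Computational Harmonic Analysis*, **21**, 5–30.

Frölich, M. (2005). Matching estimators and optimal bandwidth choice. *Statistics and Computing*, **15**, 197–215.

Gilbarg, D., and Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.

Hahn, J., and Ridder, G. (2013). Asymptotic variance of semiparametric estimators with generated regressors. *Econometrica*, **81**, 315–340.

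He, Y., and Han, F. (2023). On propensity score matching with a diverging number of matches. arXiv:2310.14142.

Heckman, J. J., Ichimura, H., and Todd, P. (1998). Matching as an econometric evaluation estimator. *Review of Economic Studies*, **65**, 261–294.

Hjort, N. L., and Glad, I. K. (1995). Nonparametric density estimation with a parametric start. *Annals of Statistics*, **23**, 882–904.

Hore, R., and Barber, R. F. (2025). Conformal prediction with local weights: randomization enables robust guarantees. *Journal of the Royal Statistical Society Series B*, **87**, 549–578.

Kormos, M., van der Pas, S., and van der Vaart, A. (2023). Asymptotics of caliper matching estimators for average treatment effects. arXiv:2304.08373.

Li, Y. (2024). Exchangeability assumption in propensity-score based adjustment methods for population mean estimation using non-probability samples. *Survey Methodology*, **50**(1).

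Liu, Y., and Qin, J. (2022). Tuning-parameter-free optimal propensity score matching approach for causal inference. arXiv:2205.13200.

Newey, W. K., Hsieh, F., and Robins, J. M. (2004). Twicing kernels and a small bias property of semiparametric estimators. *Econometrica*, **72**, 947–962.

Rivers, D. (2007). Sampling for web surveys. *Joint Statistical Meetings*.

Silverman, B. W. (1986). *Density Estimation for Statistics and Data Analysis*. Chapman and Hall.

Tanner, M. A., and Wong, W. H. (1987). The calculation of posterior distributions by data augmentation. *Journal of the American Statistical Association*, **82**, 528–540.

van der Vaart, A. W., and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, L., Graubard, B. I., Katki, H. A., and Li, Y. (2020a). Improving external validity of epidemiologic cohort analyses: a kernel weighting approach. *Journal of the Royal Statistical Society Series A*, **183**, 1293–1311.

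Wang, L., Graubard, B. I., Katki, H. A., and Li, Y. (2020b). Efficient and robust propensity-score-based methods for population inference using epidemiologic cohorts. arXiv:2011.14850.

# APPENDIX

### A.1 Regularity Conditions

**C1**. The two samples are independent, each is i.i.d., and $n_c/n_s\to\gamma\in(0,\infty)$. We write $n=n_c$.

**C2**. The variables $x$, $y$, $d$ and $r$ are bounded, and $\mathrm{Var}(x)$ is nonsingular.

**C3**. $\hat\beta=\beta+O_p(n^{-1/2})$ for some $\beta$, which is the true slope when A3 holds.

**C4**. $\hat h/h\to1$ in probability, where $h=h_n$ is nonrandom and $\sqrt n\,h\to\infty$.

We use two standard inequalities. Let $\mathcal B_\epsilon$ be the ball of radius $\epsilon\le1$ about zero in $\mathbb R^{k+1}$.

**(I1)** Suppose $|f_\theta|\le F$ and $|f_\theta-f_{\theta'}|\le F|\theta-\theta'|$ on $\mathcal B_\epsilon$. Then the mean of $f_\theta$ over $n$ i.i.d. observations satisfies $E\sup_\theta|\bar f_\theta-Ef_\theta|^2\le C_kE(F^2)/n$. This follows from Theorem 2.14.1 of van der Vaart and Wellner (1996).

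**(I2)** If $X$ is continuously differentiable on $\mathcal B_\epsilon$ and $\kappa>k+1$, then

$$\sup_{\mathcal B_\epsilon}|X-X(0)|\le C_{k,\kappa}\,\epsilon\left\{|\mathcal B_\epsilon|^{-1}\int_{\mathcal B_\epsilon}|\nabla X|^\kappa\right\}^{1/\kappa}.$$

This is Morrey's inequality. It follows from Lemma 7.16 of Gilbarg and Trudinger (2001) and Hölder's inequality.

### A.2 Proof of Theorem 1

(a) Since $P=rP_c$,

$$\mu_T-\mu=\iint k_T(u,t)\{m(u)-m(t)\}\rho(t)P_c(du)P_c(dt).$$

The integral converges absolutely, because $k_T(u,t)\rho(t)P_c(du)P_c(dt)$ is a probability measure. Exchanging $u$ and $t$ and averaging gives (3.1).

If $\rho$ is almost surely constant, the bias is zero. Otherwise take $m=\arctan\rho$. The integrand in (3.1) is then nonnegative, and it is positive on a set of positive measure.

(b) Replacing $T$ by $-T$ if necessary, take $T$ nondecreasing. Put $H(v)=\int\varphi_h\{T(u)-v\}P_c(du)$. By (a), exactness implies that $H\{T(t)\}=ce^{-t}$ on a set $\mathcal E$ of probability one, for some $c>0$. Hence $T$ is injective on $\mathcal E$, and $T(q)$ has no atoms. Let $v_0$ be the essential infimum of $T(q)$.

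If $v_0=-\infty$, choose a decreasing sequence $t_l\in\mathcal E$ with $T(t_l)\to-\infty$. Then $H\{T(t_l)\}\to0$ while $ce^{-t_l}$ increases, a contradiction.

If $v_0$ is finite, then

$$H'(v_0)=h^{-2}\int\{T(u)-v_0\}\varphi_h\{T(u)-v_0\}P_c(du)>0.$$

So $H$ is strictly increasing on some interval $[v_0,v_0+\epsilon]$. This interval has positive probability and no atoms, so it contains $T(t)<T(t')$ for some $t<t'$ in $\mathcal E$. It follows that $e^{-t}<e^{-t'}$, again a contradiction. ∎

### A.3 Proof of Theorem 2

(a) *Sufficiency.* Suppose (4.2) holds, and put $N_r=\int r\,dP_c$. The marginal law of $v$ is

$$N_r^{-1}\left\{\int\varphi_h(t-v)P_c(dt)\right\}\nu(dv).$$

The factor in braces cancels the denominator in (4.1). Integrating (4.2) over $v$ gives $r=\varphi_h*\nu$. Therefore

$$\mu_J=N_r^{-1}\iint\varphi_h(u-v)m(u)P_c(du)\nu(dv)=N_r^{-1}\int m\,r\,dP_c=\int m\,dP.$$

*Necessity.* Fix $t\ne u$ in $I$, and write $K_t(v)=\varphi_h(t-v)$. For $|\epsilon|<1$, let $P_c$ put mass $(1-\epsilon)/2$ at $t$ and $(1+\epsilon)/2$ at $u$. The denominator in (4.1) is then $\tfrac12(K_t+K_u)(1+\epsilon\ell)$, where

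$$\ell(v)=\frac{K_u-K_t}{K_u+K_t}=\tanh\frac{(u-t)(2v-u-t)}{4h^2}.$$

Exactness requires the weight transferred from $t$ to $u$ to equal the weight transferred from $u$ to $t$. After cancelling the common factor $1-\epsilon^2$, this says

$$\int\frac{\Lambda(dv)}{1+\epsilon\ell(v)}=0,\qquad\text{where}\quad \Lambda(dv)=\frac{r(t)K_u(v)J(dv\mid t)-r(u)K_t(v)J(dv\mid u)}{K_t(v)+K_u(v)}.$$

The signed measure $\Lambda$ is finite and does not depend on $\epsilon$. Expanding in powers of $\epsilon$ shows that $\int\ell^j\,d\Lambda=0$ for every $j\ge0$. By the Weierstrass theorem, the image of $\Lambda$ under $\ell$ is zero. Since $\ell$ is a homeomorphism onto $(-1,1)$, we conclude that $\Lambda=0$.

Thus the measure $r(t)J(dv\mid t)/K_t(v)$ is the same for all $t\in I$. Calling it $\nu$ gives (4.2).

*Existence and uniqueness.* If $r=\varphi_h*\nu$ on $I$, then (4.2) defines a probability distribution $J(\cdot\mid t)$. Moreover, $r(t)e^{t^2/(2h^2)}$ is the Laplace transform of $\varphi_h(v)\nu(dv)$ evaluated at $t/h^2$. Its values on an open interval determine $\nu$, and hence $J$. This representation also shows that $r$ is smooth.

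(b) Let $\xi$ have law $J_0$, and put $\nu_0(d\xi)=J_0(d\xi)/\varphi_h(\xi)$. By (4.2), $\nu(B)=r(t)\nu_0(B-t)$ for every Borel set $B$ and every $t\in I$.

Choose a bounded set $A$ with $\nu_0(A)>0$, and take $B=A+t$. Then

$$r(t)\nu_0(A)=r(u)\nu_0(A+t-u)\qquad\text{for all }t,u\in I.$$

So $r(t)/r(u)$ depends only on $t-u$, and $(\log r)'$ is a constant, say $-b$.

Conversely, for $r(t)\propto e^{-bt}$, condition (4.2) holds with $\nu(dv)\propto e^{-bv}dv$ and $J(\cdot\mid t)=N(t-bh^2,h^2)$. By (a), this is the only solution. ∎

### A.4 Proof of Theorem 3

(a) By A1, $\mu=E^*(\phi y)$. Given $q$, the variable $Q$ is independent of $(x,y)$, so $\mu_h=E^*\{\phi E^*(y\mid Q)\}$. Subtracting gives the covariance identity, and the Cauchy–Schwarz inequality gives the bound.

Increasing $h$ amounts to adding independent noise to $Q$. Hence $e_h(f)$ is nondecreasing in $h$, and it is at most $\mathrm{Var}^*(f)$. The absolute bias of KW.P is therefore at most $\{\mathrm{Var}^*(\phi)\}^{1/2}$ when $\mathrm{Var}^*(y)\le1$.

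The bias of IPSW is $-\mathrm{Cov}^*(\phi,y)$. It attains this bound in absolute value at $y\propto\phi$.

(b) Put $\phi_0(q)=E^*(\phi\mid q)$, and note that $E^*(y\mid q)=m(q)$. The WEA gives $\mu=E^*(\phi_0m)$, while $\mu_h=E^*\{\phi_0E^*(m\mid Q)\}$. As in (a),

$$|\mu_h-\mu|\le\{e_h(\phi_0)e_h(m)\}^{1/2}.$$

If $f$ is $L$-Lipschitz, extend it to $\mathbb R$ with the same constant. Then $e_h\{f(q)\}\le E^*\{f(q)-f(Q)\}^2\le L^2h^2$, which gives the stated bound.

Finally, $e_h^{1/2}$ is a seminorm dominated by the $L^2$ norm, and Lipschitz functions are dense in $L^2$. Hence $e_h\{f(q)\}\to0$ as $h\to0$ for every square integrable $f$. This proves that $\mu_h\to\mu$. It also proves that $M_h\to m$ in $L^2(P^*)$, since $E^*(M_h-m)^2\le e_h(m)$. ∎

### A.5 Proof of Theorem 4

Subtracting $\mu$ from $y$, we may take $\mu=0$. Let $\mathbb P_c$ and $\mathbb P_s$ denote the two sample means. Constants $c$ and $C$ do not depend on $n$ or $h$.

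*Step 1: Decomposition.* Put $\eta=\min(h,1)$. For $\theta=(\zeta,\tau)\in\mathcal B_{0.05}$, define

$$\beta_\theta=\beta+\eta\zeta,\qquad h_\theta=he^\tau,\qquad q_\theta=\beta_\theta^Tx,$$

$$r_\theta=e^{-q_\theta}/E_c(e^{-q_\theta}),\qquad k_\theta(v,x)=\varphi_{h_\theta}(v-q_\theta).$$

The functions $r_\theta$, $1/r_\theta$ and $\nabla_\theta r_\theta$ are uniformly bounded. By C3 and C4, the pair $(\hat\beta,\hat h)$ corresponds to a value $\hat\theta=o_p(1)$.

Define the following functions of $v$:

$$A_\theta=\mathbb P_c(r_\theta yk_\theta),\qquad B_\theta=\mathbb P_c(r_\theta k_\theta),\qquad G_\theta=\mathbb P_s(dk_\theta).$$

Let $a_\theta$, $b_\theta$ and $g_\theta$ be their expectations. Put

$$\hat m_\theta=A_\theta/B_\theta,\qquad m_\theta=a_\theta/b_\theta,\qquad M_\theta(x)=\int k_\theta m_\theta\,dv.$$

All three are bounded by $\sup|y|$, and $M_\theta$ at $\theta=0$ is $M_h$. By (4.4), $(\mathbb P_sd)\hat\mu=\int G_{\hat\theta}\hat m_{\hat\theta}\,dv$. For every $\theta$,

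$$\int G_\theta\hat m_\theta\,dv=\mathbb P_c\{r_\theta(y-M_\theta)\}+\mathbb P_s(dM_\theta)+R_\theta, \tag{A.1}$$

where $R_\theta=\int(G_\theta-B_\theta)(\hat m_\theta-m_\theta)\,dv$. Also,

$$E_c\{r_\theta(y-M_\theta)\}=\int(a_\theta-b_\theta m_\theta)\,dv=0. \tag{A.2}$$

*Step 2: The remainder.* Let $z=(v-q)/h$ and

$$z_\theta=(v-q_\theta)/h_\theta=e^{-\tau}(z-\eta h^{-1}\zeta^Tx).$$

Since $\eta/h\le1$ and $x$ is bounded,

$$|\nabla_\theta\log k_\theta|\le C(1+z_\theta^2),\qquad k_\theta\ge ch^{-1}e^{-0.6z^2},\qquad k_\theta+|\nabla_\theta k_\theta|\le Ch^{-1}e^{-0.4z^2}.$$

Put $L(v)=h^{-1}E_c(e^{-0.6z^2})$. Then $b_\theta\ge cL$ and $\int L\,dv\le C$. Define

$$\Delta(v)=\sup_\theta\left(|A_\theta-a_\theta|+|B_\theta-b_\theta|+|G_\theta-g_\theta|\right).$$

Apply (I1) for each fixed $v$. For the survey term, use $E_s(d^2f)\le CE(f)\le CE_c(f)$ for $f\ge0$. With $\bar q=\sup|q|$, we have $|z|\ge(|v|-\bar q)_+/h$, and so

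$$E\Delta(v)^2\le\frac{C}{nh^2}E_c(e^{-0.8z^2})\le\frac{C}{nh}\,L(v)\exp\{-0.2(|v|-\bar q)_+^2/h^2\}.$$

Dividing by $L$ and integrating gives $E\int\Delta^2/L\,dv\le C/(n\eta)$. By the Cauchy–Schwarz inequality,

$$\int\Delta^2/L\,dv=O_p\{(n\eta)^{-1}\},\qquad\int\Delta\,dv=O_p\{(n\eta)^{-1/2}\}. \tag{A.3}$$

The identity $b_\theta(\hat m_\theta-m_\theta)=(A_\theta-a_\theta)-\hat m_\theta(B_\theta-b_\theta)$ gives $b_\theta|\hat m_\theta-m_\theta|\le C\Delta$. Since $g_\theta\le Cb_\theta$, it follows that

$$\sup_\theta\int(G_\theta+B_\theta)|\hat m_\theta-m_\theta|\,dv\le C\int\Delta^2/L\,dv+C\int\Delta\,dv=o_p(1). \tag{A.4}$$

In particular, $R_{\hat\theta}=o_p(1)$ without A3.

Under A3 we have $g_\theta=E_c(r_0k_\theta)$, so $|g_\theta-b_\theta|\le C|\beta_\theta-\beta|\,b_\theta$. Hence, by (A.3) and C4,

$$|R_{\hat\theta}|\le C\int\Delta^2/L\,dv+C|\hat\beta-\beta|\int\Delta\,dv=O_p\{(n\eta)^{-1}\}=o_p(n^{-1/2}). \tag{A.5}$$

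*Step 3: Equicontinuity.* Let $E_\theta$ refer to $(x,y)\sim r_\theta P_c$ and $Q=q_\theta+h_\theta Z$. For fixed $h$, differentiation under the integrals is justified by the normal tails. It gives

$$\nabla m_\theta(v)=\mathrm{Cov}_\theta\{y,\nabla\log(r_\theta k_\theta)\mid Q=v\}.$$

Therefore $|\nabla m_\theta(Q)|\le CE_\theta(1+Z^2\mid Q)$, and

$$|\nabla M_\theta(x)|\le C+CE_\theta\{E_\theta(1+Z^2\mid Q)\mid x\}.$$

Fix $\kappa>k+1$. Applying Jensen's inequality twice, and using the lower bound on $r_\theta$, gives $E_c|\nabla M_\theta|^\kappa\le C$. It follows that $E_s|d\,\nabla M_\theta|^\kappa\le C$ as well.

Let $X(\theta)$ be $\sqrt n$ times the centered version of either sample mean in (A.1). The Marcinkiewicz–Zygmund inequality gives $E|\nabla X(\theta)|^\kappa\le C$. Now apply (I2), first to $X$ and then to $\theta\mapsto M_\theta(x)$. For $\epsilon\le0.05$,

$$E\sup_{\mathcal B_\epsilon}|X(\theta)-X(0)|\le C\epsilon,\qquad E_c\sup_{\mathcal B_\epsilon}|M_\theta-M_h|\le C\epsilon. \tag{A.6}$$

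Since $\hat\theta=o_p(1)$, the centered means at $\hat\theta$ equal those at zero up to $o_p(n^{-1/2})$. Also $E|M_\theta-M_h|$, evaluated at $\theta=\hat\theta$, is $o_p(1)$. Together with (A.1), (A.2), (A.4) and $\mathbb P_sd\to1$, this proves (a).

*Step 4: The drift.* Assume A3, and put $\delta=\beta_\theta-\beta$. Uniformly in $x$,

$$r_\theta-r_0=-r_0\,\delta^T(x-Ex)+O(|\delta|^2).$$

By (A.2) and $\mu=0$,

$$E_s(dM_\theta)=E(M_\theta-y)=E_c\{(r_\theta-r_0)(y-M_\theta)\}=-\delta^T\mathrm{Cov}(x,y-M_\theta)+O(|\delta|^2).$$

By (A.6), the value at $\hat\theta$ is $-c_h^T(\hat\beta-\beta)+o_p(n^{-1/2})$. Combining this with (A.1), (A.5) and Step 3 proves (b).

*Step 5: Normality and variance estimation.* Put $\tilde x=(1,x^T)^T$. The scaled logistic fit maximizes a smooth concave function. Its population maximizer has slope $\beta$ and fitted probability $p=\gamma/(\gamma+r)$, with $\gamma$ read as $n_c/n_s$. At this point the score, divided by $n_s$, is

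$$\mathbb P_c(rp\tilde x)-\mathbb P_s(dp\tilde x)/\mathbb P_sd.$$

The limiting Hessian is $-E(p\tilde x\tilde x^T)$, which is nonsingular by C2. The usual expansion for concave M-estimators gives

$$\hat\beta-\beta=\mathbb P_c(r\psi)-\mathbb P_s(d\psi)+o_p(n^{-1/2}).$$

Here we used $E(\psi)=0$ to drop the denominator $\mathbb P_sd$. Replacing $n_c/n_s$ by its limit changes these centered means by $o_p(n^{-1/2})$. Substituting in (b) gives

$$\hat\mu-\mu=\mathbb P_c\{r(y-\Gamma)\}+\mathbb P_s\{d(\Gamma-\mu)\}+o_p(n^{-1/2}).$$

The summands are independent, centered and uniformly bounded. Lyapunov's theorem gives $(\hat\mu-\mu)/V_h^{1/2}\to N(0,1)$.

The plug-in estimate of $M_h$ is $\hat M(x)=\int k_{\hat\theta}\hat m_{\hat\theta}\,dv$. By (A.4), (A.6) and Markov's inequality,

$$\mathbb P_c|\hat M-M_h|+\mathbb P_s(d|\hat M-M_h|)=o_p(1).$$

It follows that $\hat c-c_h=o_p(1)$. The estimates $\hat r$, $\hat d$ and $\hat\psi$ are uniformly consistent. All terms are bounded with probability tending to one, so the law of large numbers gives $n(\hat V-V_h)\to0$ in probability. This proves (c). ∎
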